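# ROUND-TRIP EXPLORATION IN NONLINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with vector feedback in which an unknown nonlinear map sends a context and an action in $\mathbb R^d$ to a noisy outcome in $\mathbb R^q$. The learner pays the squared distance to a target outcome. The structural assumption is a margin: the map is bi-Lipschitz in the action, with condition number $\kappa$. No smoothness, linearization, excitation or eluder-dimension condition is imposed. Results: (i) for $d=q$, a degree argument makes the round-trip score optimistic for arbitrary nonlinear heads, so regret is at most $O(\kappa^2)$ times their online losses; (ii) for any class of $N$ models this gives regret $O(\kappa^2\sigma^2\log N)$, independent of dimension and horizon, which is minimax optimal; (iii) with $k=d-q$ redundant action coordinates, regret is still dimension-free, at most $e^{\widetilde O(k^2)}\sigma^2\log N$, by a new waist-type theorem on the fibers of maps from spheres; (iv) on problems where the round trip pays $O(d)$, confidence-set optimism, Thompson sampling and all reward-only methods pay $e^{\Omega(d)}$. One surplus outcome coordinate forces $e^{\Omega(d)}$ on every algorithm. The classical topological results we use are stated in Appendix A.

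## 1 Introduction

Suppose a forward model $A$ and an inverse model $C$ return every action to about where it started. This does not make $A$ accurate, since both models may be wrong in the same way. It does make $A$ coarsely injective. Between spaces of equal dimension, a continuous and coarsely injective map must cover a ball. So either some action fails the round trip, or $A$ predicts that some action reaches the target $g$. For a suitable constant $b$, this gives

$$\max_x\Big[-\|A(x)-g\|+b\,\|C(A(x))-x\|\Big]\ \ge\ 0. \tag{1}$$

Zero is the best possible reward. The score in (1) is therefore optimistic at its maximizer, although it need not be an upper confidence bound at the optimal action.

The score comes from *Round-Trip Residual UCB* (Anonymous, 2027), cited below as [RT]. That paper treats ridge heads on nearly frozen features and finds that, under noise, its guarantees are weaker than those of width-based bonuses. Its last open problem concerns the nonlinear, non-lazy regime, where it expects cycle consistency to lose again. We show that in a natural nonlinear version of its margin model the round trip is minimax optimal, while the standard alternatives can be exponentially worse.

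Two choices distinguish our setting. **Target outcomes:** actions are continuous, and the learner knows which outcome it wants but not how to produce it. This is the problem of inverse-model learning (Jordan and Rumelhart, 1992) and of adaptive tracking (Lai and Robbins, 1982). **Arbitrary heads:** the two models may change without restriction between rounds.

**Contributions.**

1. *Coverage and reduction* (Theorems 1–2). Inequality (1) holds for every continuous forward head with mild range bounds. It reduces the bandit problem to two online regression problems.
2. *Minimax rate* (Theorems 3 and 6). For $d=q$ the rate is $\Theta(\min\{T,\kappa^2\sigma^2\log N\})$. Bi-Lipschitz ReLU networks of any depth admit logarithmic regret (Corollary 1).
3. *Redundant actions* (Theorems 4–5). For $d=q+k$, the price of exploration depends only on $k$ and $\kappa$. The proof rests on a dimension-free obstruction to compressing all fibers of a map.
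4. *Limits* (Theorem 7). Optimism, Thompson sampling and reward-only learning fail. The case $q=d+1$ is intractable, and exponential dependence on $k$ is necessary.

**Earlier work.** General analyses of optimism use the eluder dimension (Russo and Van Roy, 2013), which is exponential for the classes in Section 6. Dong et al. (2021) showed that neural bandits are intractable in general and that optimism can over-explore. They obtained dimension-free convergence to local maxima for smooth deterministic rewards. Our guarantees are global and allow noise, adversarial contexts and nonsmooth maps.

Reducing bandits to online regression is due to Foster and Rakhlin (2020). Our geometric results can be read as bounds on the decision-estimation coefficient of Foster et al. (2021). Refuting an aggregate hypothesis on a small set is the certificate method of exact learning (Hegedűs, 1995; Hellerstein et al., 1996). What is new here is that topology supplies the certificates.

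In nonlinear control, Muehlebach et al. (2026) obtain regret $O(d(\log T+\log N)/\Delta)$ for $\Delta$-separated models and $\widetilde O(\sqrt{dpT})$ for $p$ parameters. Wang et al. (2025) obtain logarithmic regret. Both allow more general costs and dynamics than we do, and both assume persistent excitation; see also Li (2026) on nonlinear adaptive control. We know of no earlier bound polynomial in $d$ and $\log N$ under a margin alone.

## 2 Setup and Assumptions

### 2.1 Model and algorithm

Write $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about the origin. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

At round $t\le T$ the environment, which may react to the past, reveals a context $c_t$ and a target $g_t\in\mathbb B_1\subset\mathbb R^q$. The learner picks $x_t\in\mathbb R^d$ and observes

$$y_t=F^\star(c_t,x_t)+e_t .$$

Given everything up to and including $x_t$, the noise is centered and satisfies $\mathbb E e^{\langle a,e_t\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. We take $\sigma\ge1$; smaller noise is covered by $\sigma=1$. Abbreviate $F_t:=F(c_t,\cdot)$ and define

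$$\mathrm{Reg}(T):=\sum_{t\le T}\|F_t^\star(x_t)-g_t\|^2 .$$

Every target in this paper is attainable, so this is regret against the best action of each round. For any known 1-Lipschitz reward of the mean outcome that is maximized at $g_t$, the regret is at most $\sqrt{T\,\mathrm{Reg}(T)}$.

For $d=q$ the learner holds a forward head $A_t:\mathbb B_4\to\mathbb R^d$ and an inverse head $C_t:\mathbb R^d\to\mathbb R^d$, both allowed to depend on $c_t$. We require only

$$A_t\text{ is continuous},\qquad \|A_t(x)\|\le1+\kappa\|x\|,\qquad C_t(\mathbb B_1)\subset\mathbb B_2 . \tag{H}$$

The round-trip residual is $R_t(x):=\|C_t(A_t(x))-x\|$.

> **Algorithm 1: Nonlinear Round-Trip UCB** (with $b=3\kappa$). For $t=1,\dots,T$:
> 1. Receive $(c_t,g_t)$ and form heads satisfying (H).
> 2. Play any $x_t\in\mathbb B_4$ whose score $-\|A_t(x)-g_t\|+bR_t(x)$ is nonnegative, for instance a maximizer.
> 3. Observe $y_t$. Store $(c_t,x_t,y_t)$ and the prediction $a_t:=A_t(x_t)$.

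### 2.2 Assumptions

**A1 (Realizability).** $F^\star$ belongs to a known class $\mathcal F$.

**A2 (Margin).** For each $F\in\mathcal F$ and each context $c$,

$$\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\kappa\|x-x'\|\qquad\text{for all }x,x'.$$

Here $\Phi=F(c,\cdot)$ if $d\le q$. If $d=q+k$, then $\Phi=(F(c,\cdot),Z)$ for some map $Z:\mathbb R^d\to\mathbb R^k$. The latent map $Z$ may depend on $F$ and $c$, and it is never observed.

**A3 (Anchor).** $\|F(c,0)\|\le1$ for all $F\in\mathcal F$ and all $c$.

A map of the action satisfying A2–A3 is called *admissible*.

**Remarks.** A2 is the nonlinear form of the bounds $s_A$ and $S_A$ in [RT], with actions rescaled so that $s_A=1$ and $S_A=\kappa$. A3 fixes the unit of length. For $d\ge q$, the map $\Phi$ is a homeomorphism of $\mathbb R^d$ (Fact A.1).

For $d=q$ we have $\|F_t^{-1}(y)\|\le\|y\|+1$. Hence (H) holds whenever $A_t$ is continuous and the heads take values in the convex hulls of the predictions $F_t(x)$ and $F_t^{-1}(y)$.

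The class need not be convex. An average of admissible maps can fold and miss the target, which is why exploration is needed.

Throughout, $\mathcal F_\varepsilon\subset\mathcal F$ is a set of at most $N$ models, $N\ge2$, that approximates every member of $\mathcal F$ within $\varepsilon$. The approximation is uniform over contexts and over the ball in which the algorithm plays. For a finite class, take $\varepsilon=0$.

## 3 The Coverage Theorem

**Theorem 1.** *Let $A:\mathbb B_4\subset\mathbb R^d\to\mathbb R^d$ be continuous with $A(0)\in\mathbb B_1$. Let $C:\mathbb R^d\to\mathbb R^d$ be any function with $C(\mathbb B_1)\subset\mathbb B_2$. If $R(x):=\|C(A(x))-x\|<2$ on $\mathbb B_4$, then $A(\mathbb B_4)\supset\mathbb B_1$. Consequently, under (H), step 2 of Algorithm 1 is always feasible.*

*Proof.* *Step 1 (no distant collisions).* Let $\|x\|=4$ and $\theta\in[0,1]$. If $A(x)=A(-\theta x)$, then

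$$4\le\|x+\theta x\|\le R(x)+R(-\theta x)<4,$$

which is impossible. So $H_\theta(x):=A(x)-A(-\theta x)$ has no zero on $\partial\mathbb B_4$. The map $H_1$ is odd, hence has odd degree (Fact A.1). By homotopy invariance, so does $H_0=A-A(0)$.

*Step 2 (moving the base point).* If $\|x\|=4$ and $A(x)\in\mathbb B_1$, then $R(x)\ge4-2=2$, which is excluded. Thus $A-y$ has no boundary zero for any $y\in\mathbb B_1$. Moving $y$ along the segment from $A(0)$ to $g\in\mathbb B_1$ shows that $A-g$ has odd degree. It therefore has a zero.

*Step 3 (feasibility).* Either $A_t(x)=g_t$ for some $x$, or $R_t(x)\ge2$ for some $x$. In the first case the score is nonnegative. In the second, $\|A_t(x)-g_t\|\le2+4\kappa\le6\kappa\le bR_t(x)$. ∎

The homotopy in Step 1 is the classical one from the proof of invariance of domain. Here the inverse head replaces injectivity.

## 4 Regret for Invertible Maps

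In this section $d=q$. Let $G_t^\star:=(F_t^\star)^{-1}$ and define

$$\mathcal E_A:=\sum_t\|a_t-F_t^\star(x_t)\|^2,\qquad 
\mathcal E_C:=\sum_t\Big(\|C_t(a_t)-x_t\|^2-\|G_t^\star(a_t)-x_t\|^2\Big).$$

The first is the online estimation error of the forward head. The second is the square-loss regret of the inverse head on the stored pairs $(a_t,x_t)$.

**Theorem 2 (Arbitrary training).** *Under A1–A3 and (H), on every sample path,*

$$\mathrm{Reg}(T)\le20\kappa^2\,\mathcal E_A+18\kappa^2\,\mathcal E_C .$$

*Proof.* The selection rule gives $\|a_t-g_t\|\le3\kappa R_t(x_t)$. Hence

$$\|F^\star_t(x_t)-g_t\|\le\|a_t-F_t^\star(x_t)\|+3\kappa R_t(x_t). \tag{2}$$

Since $G_t^\star$ is 1-Lipschitz, $\|G_t^\star(a_t)-x_t\|\le\|a_t-F_t^\star(x_t)\|$. It follows that $\sum_tR_t(x_t)^2\le\mathcal E_C+\mathcal E_A$. Square (2) and sum. ∎

Unlike in [RT], the inverse head is evaluated on stored predictions. On these pairs the true inverse has total loss at most $\mathcal E_A$. On the noisy pairs $(y_t,x_t)$ its loss can grow linearly in $T$.

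To obtain the optimal rate we specify the heads. Put weights on $\mathcal F_\varepsilon$ by

$$p_t(F)\propto\exp\Big(-\frac1{4\sigma^2}\sum_{s<t}\|y_s-F_s(x_s)\|^2\Big).$$

For a random vector $u$ with finite support, define the smoothed geometric median

$$\mathrm{med}_\tau(u):=\arg\min_a\ \mathbb E\sqrt{\tau^2+\|a-u\|^2}.$$

With $F\sim p_t$, the *median heads* are

$$A_t(x):=\mathrm{med}_{1/t}\big(F_t(x)\big),\qquad C_t(y):=\mathrm{med}_{1/t}\big(F_t^{-1}(y)\big). \tag{3}$$

They satisfy (H) by Fact A.6. The next lemma is a standard tempered-posterior bound (cf. Zhang, 2006). It holds for all $d,q$ and for any rule that picks actions in the ball covered by $\mathcal F_\varepsilon$.

**Lemma 1 (Forward error).** *Let $v_t^2:=\mathbb E_{F\sim p_t}\min\{\|F_t(x_t)-F_t^\star(x_t)\|^2,1\}$. Then*

$$\mathbb E\sum_tv_t^2\le16\sigma^2\log N+4T\varepsilon^2 .$$

*If $v_t<1/2$, then $\|F_t(x_t)-F_t^\star(x_t)\|\le2v_t$ with $p_t$-probability at least $3/4$, and $\|A_t(x_t)-F^\star_t(x_t)\|\le6v_t+2/t$.*

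*Proof.* Write $\Delta_s(F):=F_s(x_s)-F_s^\star(x_s)$ and

$$\Pi_t:=\frac1{|\mathcal F_\varepsilon|}\sum_F\exp\Big(-\frac1{4\sigma^2}\sum_{s<t}\big[\|\Delta_s(F)\|^2-2\langle\Delta_s(F),e_s\rangle\big]\Big).$$

Then $\Pi_1=1$. Keeping only a model within $\varepsilon$ of $F^\star$ gives $\mathbb E\log\Pi_{T+1}\ge-\log N-T\varepsilon^2/(4\sigma^2)$.

Conditionally on everything up to $x_t$, Jensen's inequality and the noise bound give

$$\mathbb E\log\frac{\Pi_{t+1}}{\Pi_t}\le\log\mathbb E_{F\sim p_t}e^{-\|\Delta_t(F)\|^2/(8\sigma^2)}\le-\frac{v_t^2}{16\sigma^2}.$$

The last step uses $e^{-u}\le1-u/2$ on $[0,1]$. Summing proves the first claim. The remaining claims follow from Markov's inequality and Fact A.6. ∎

**Theorem 3 (Dimension-free regret).** *Under A1–A3, Algorithm 1 with the heads (3) satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\lesssim\kappa^2\big(\sigma^2\log N+T\varepsilon^2\big).$$

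*Proof.* Suppose $v_t<1/2$. By Lemma 1, with $p_t$-probability at least $3/4$,

$$\|F_t^{-1}(a_t)-x_t\|\le\|a_t-F_t(x_t)\|\le8v_t+2/t.$$

Fact A.6 then gives $R_t(x_t)\le24v_t+8/t$. By (2),

$$\|F_t^\star(x_t)-g_t\|\le78\kappa\,(v_t+1/t).$$

This also holds when $v_t\ge1/2$, because the left side never exceeds $6\kappa$. Square, sum and apply Lemma 1. ∎

**Corollary 1 (Networks).** *Let $\mathcal F$ satisfy A1–A3 and be indexed by any subset of the unit ball of $\mathbb R^p$. Suppose predictions on $\mathbb B_4$ are $\Lambda$-Lipschitz in the parameter. Then*

$$\mathbb E\,\mathrm{Reg}(T)\lesssim\kappa^2\sigma^2p\log(2+\Lambda T).$$

*Proof.* Take $\varepsilon=T^{-1/2}$. A maximal $\varepsilon/\Lambda$-separated set of parameters has at most $(1+2\Lambda\sqrt T)^p$ elements. ∎

This covers bi-Lipschitz ReLU networks with bounded weights and contexts, with no width or laziness condition. Taking $c_t=y_{t-1}$ gives adaptive tracking for a fully actuated nonlinear system that satisfies A3. The input may enter non-affinely, and the control direction may be unknown.

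The bonus cannot be dropped. In one dimension, let $F_+(x)=1+x+\max\{x,0\}$, $F_-(x)=F_+(-x)$ and $g=0$. The initial median head is $1+|x|/2$. Greedy play selects $x=0$, where the two models agree, and stays there forever.

## 5 Redundant Actions

Now let $d=q+k$. Distant actions may have the same outcome, so a collision no longer refutes the forward head. We show that a head missing the target is still refuted on a set whose size does not depend on $d$.

### 5.1 An incompressible fiber

Call $K\subset\mathbb R^{d+1}$ *$(n,L,\delta)$-compressible* if it survives a Lipschitz round trip through $\mathbb R^n$. That is, there are a 1-Lipschitz $z:\mathbb R^{d+1}\to\mathbb R^n$ and an $L$-Lipschitz $\gamma:\mathbb R^n\to\mathbb R^{d+1}$ with

$$\|\gamma(z(u))-u\|<\delta\qquad\text{for all }u\in K.$$

**Theorem 4.** *For every $n\ge1$ and $L\ge1$ there is $\delta=\delta(n,L)\in(0,1)$, with $\log(1/\delta)\lesssim n\log^2(2nL)$, such that the following holds for all $d\ge n$. Every continuous map $h$ from the unit sphere $S^d$ to a compact metric space $Y$ of covering dimension at most $d-n$ has a fiber that is not $(n,L,\delta)$-compressible.*

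Gromov's waist theorem (2003) produces a fiber with large neighborhoods, but such a fiber may still be compressible. For the related notion of Urysohn width, all fibers can be small (Balitskiy and Berdnikov, 2020).

Induction over the skeleta of $Y$ would lose a factor in each of its dimensions. We avoid this by replacing fibers with superlevel sets of Gaussian mixtures, which have bounded cohomological dimension. Step 3 uses the Morse-index method of Andreotti and Frankel (1959). Step 5 resembles the approximate nerve theorem of Govc and Skraba (2018).

*Proof.* Set

$$M:=\int_0^\infty(1+4Ls)^n\,s\,e^{-s^2/2}\,ds,\qquad J:=\lceil4\log M+20\rceil,\qquad\Gamma:=2L\sqrt J .$$

Define scales $\lambda_i:=\Gamma^{i-J-1}$ for $0\le i\le J$, and let $\delta:=\lambda_0/4$. Since $\log M\lesssim n\log(2nL)$, this $\delta$ has the stated size.

Suppose every fiber is compressible. Cohomology below is Čech cohomology with coefficients in $\mathbb Z_2$. We write $K^{+a}$ for the closed $a$-neighborhood of $K$ in $\mathbb R^{d+1}$.

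*Step 1 (thickened fibers).* Compressibility is defined by a strict inequality, and $S^d$ is compact. So a pair $(z,\gamma)$ that works on $h^{-1}(y)$ also works on the preimage of a neighborhood of $y$. Put

$$K_{y,j}:=h^{-1}\{y':\mathrm{dist}(y,y')\le j\eta\}.$$

By the Lebesgue number lemma, we can fix $\eta>0$ such that $K_{y,2J+2}$ is compressible for every $y$.

Choose a finite partition of unity $(\phi_\alpha)$ on $Y$, with $\phi_\alpha$ supported within $\eta$ of a point $y_\alpha$. Let $\mathcal N_{\alpha,i}$ be a maximal $\lambda_i$-separated subset of $K_{y_\alpha,2i+1}$. Whenever $\phi_\alpha(y)>0$,

$$K_{y,2i}\subset K_{y_\alpha,2i+1}\subset K_{y,2i+2}. \tag{4}$$

*Step 2 (carriers).* Define the jointly continuous functions and their superlevel sets

$$f_i(y,x):=\sum_\alpha\phi_\alpha(y)\sum_{u\in\mathcal N_{\alpha,i}}e^{-\|x-u\|^2/\lambda_i^2},\qquad U_y^i:=\{x\in\mathbb R^{d+1}:f_i(y,x)\ge e^{-4}\}.$$

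Since $\lambda_i\ge4\delta$, a compressing map $z$ sends distinct points of $\mathcal N_{\alpha,i}$ to points at least $\lambda_i/(2L)$ apart. By volume comparison in $\mathbb R^n$, any ball of radius $s\lambda_i$ contains at most $(1+4Ls)^n$ points of this net. Integrating over $s$ gives, for every $x$,

$$\sum_{u\in\mathcal N_{\alpha,i}}e^{-\|x-u\|^2/(2\lambda_i^2)}\le M. \tag{5}$$

We claim that

$$K_{y,2i}^{+\lambda_i}\ \subset\ U_y^i\ \subset\ K_{y,2i+2}^{+\sqrt J\lambda_i}. \tag{6}$$

By (4), a point of the left set is within $2\lambda_i$ of every net with $\phi_\alpha(y)>0$. This gives the first inclusion. By (4) and (5),

$$f_i(y,x)\le M\exp\big(-\mathrm{dist}(x,K_{y,2i+2})^2/(2\lambda_i^2)\big),$$

which gives the second.

*Step 3 (carriers have no cohomology above degree $J$).* Fix $i$ and $y$, and write $f=f_i(y,\cdot)$. Let $x$ satisfy $f(x)\ge e^{-5}$. Draw $u$ with probabilities proportional to the terms of $f(x)$. Differentiation gives

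$$\nabla^2f(x)=\frac{2f(x)}{\lambda_i^2}(2\Sigma-I),\qquad\Sigma:=\frac{\mathbb E(x-u)(x-u)^\top}{\lambda_i^2}.$$

By Jensen's inequality and (5),

$$\operatorname{tr}\Sigma\le2\log\mathbb Ee^{\|x-u\|^2/(2\lambda_i^2)}\le2\log\frac M{f(x)}\le\frac J2 .$$

So at most $J$ eigenvalues of $\Sigma$ are at least $1/2$. Hence $-\nabla^2f(x)$ has at most $J$ nonpositive eigenvalues.

Take $0<\theta<e^{-4}-e^{-5}$. By Sard's theorem, there is a linear function $\ell$ such that $f+\ell$ is Morse and $|\ell|\le\theta/4$ on the compact set $\{f\ge e^{-5}\}$. Choose a regular value $s$ of $f+\ell$ in $(e^{-4}-3\theta/4,\ e^{-4}-\theta/4)$. The set

$$V:=\{f>e^{-5}\}\cap\{f+\ell\ge s\}$$

is a compact neighborhood of $U^i_y$ contained in $\{f\ge e^{-4}-\theta\}$. All critical points of $-(f+\ell)$ in $V$ have index at most $J$. Thus $H^j(V)=0$ for $j>J$ (Fact A.3). These neighborhoods shrink to $U_y^i$ as $\theta\to0$, so Fact A.2 gives

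$$H^j(U_y^i)=0\qquad\text{for }j>J. \tag{7}$$

*Step 4 (one change of scale kills degrees $\ge n$).* Let $i<J$, and let $(z,\gamma)$ compress $K_{y,2i+2}$. For $x\in U_y^i$, use (6) to choose $u\in K_{y,2i+2}$ with $\|x-u\|\le\sqrt J\lambda_i$. Then

$$\|\gamma(z(x))-u\|\le L\sqrt J\lambda_i+\delta\le\lambda_{i+1}.$$

The segment from $x$ to $\gamma(z(x))$ therefore stays within $\lambda_{i+1}$ of $u$. By (6), it lies in $U_y^{i+1}$.

So $U^i_y\subset U_y^{i+1}$, and this inclusion is homotopic to a map that factors through the compact set $z(U_y^i)\subset\mathbb R^n$. By Fact A.2,

$$H^j(U_y^{i+1})\to H^j(U_y^i)\quad\text{is zero for }j\ge n. \tag{8}$$

*Step 5 (assembly).* The sets $E_i:=\{(y,x):x\in U_y^i\}$ are compact and increasing. Apply the Leray spectral sequence to the projections $E_i\to Y$ (Fact A.4). In total degree $d$, its second page consists of the groups

$$H^{d-j}(Y;\mathcal H_i^j),$$

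where the sheaf $\mathcal H^j_i$ has stalks $H^j(U_y^i)$.

These groups vanish for $j<n$, because $\dim Y\le d-n$. They vanish for $j>J$ by (7). For $j\ge n$, the restriction $\mathcal H_{i+1}^j\to\mathcal H_i^j$ is zero on every stalk by (8), and hence is the zero morphism.

Restriction $H^d(E_{i+1})\to H^d(E_i)$ is therefore zero on all graded pieces. In other words, it raises the filtration index by at least one. Only the indices $d-J,\dots,d-n$ can carry nonzero pieces, and there are at most $J$ of them. After $J$ restrictions,

$$H^d(E_J)\to H^d(E_0)\quad\text{is zero}.$$

By (6), every $U^J_y$ lies within $1/2$ of $S^d$, and $U^0_y\supset h^{-1}(y)$. So the maps

$$S^d\to E_0\subset E_J\to S^d,\qquad x\mapsto(h(x),x),\qquad(y,x)\mapsto x/\|x\|$$

are well defined. Their composition is the identity, yet it induces zero on $H^d(S^d)\ne0$. This is a contradiction. ∎

### 5.2 Witness sets

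**Lemma 2.** *Let $d=q+k$ and $n=k+1$. There are $r$ and $m$, depending only on $k$ and $\kappa$, with*

$$\log(rm)\lesssim n^2\log^2(2n\kappa),$$

*such that the following holds. Suppose a continuous $A:\mathbb B_r\to\mathbb R^q$ misses a target $g\in\mathbb B_1$. Then there is a nonempty set $W\subset\mathbb B_r$ with $|W|\le m$ such that every admissible $F$ satisfies $\|F(x)-A(x)\|>1$ for some $x\in W$.*

*Proof.* Set

$$L:=81\kappa^3,\qquad\rho:=\frac{17L}{\delta(n,L)},\qquad r:=\rho^2,\qquad m:=\big\lfloor(1+2\kappa(r+3))^n\big\rfloor+1.$$

These have the stated size. Suppose no witness set exists.

*Step 1 (fibers lie near half-spaces).* Since $A$ misses $g$, the map

$$h_0(x):=\frac{A(x)-g}{\|A(x)-g\|}$$

is continuous from $\mathbb B_r$ to $S^{q-1}$. Fix $\omega\in S^{q-1}$. Let $W$ be a maximal 3-separated subset of $h_0^{-1}(\omega)$, truncated to $m$ points if it has more. Some admissible $F$ is within 1 of $A$ at all points of $W$.

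Write $\Phi=(F,Z)$, translating $Z$ so that $Z(0)=0$. On the half-space $\mathbb H:=[0,\infty)\times\mathbb R^k\subset\mathbb R^n$, define

$$\psi(s,\zeta):=\Phi^{-1}(g+s\omega,\zeta).$$

By A2–A3,

$$\|\psi(0)\|\le2,\qquad\kappa^{-1}\|v-v'\|\le\|\psi(v)-\psi(v')\|\le\|v-v'\|. \tag{9}$$

For $x\in W$, put $v_x:=(\|A(x)-g\|,Z(x))$. Then $\|\psi(v_x)-x\|\le\|A(x)-F(x)\|\le1$. By (9), the points $v_x$ are 1-separated and have norm at most $\kappa(r+3)$. Volume comparison gives $|W|<m$, so no truncation occurred. By maximality, every point of $h_0^{-1}(\omega)$ is within 4 of $\psi(\mathbb H)$.

*Step 2 (passing to the sphere).* In any dimension, the inversion $\mathcal I(w):=2\rho w/\|w\|^2$ satisfies

$$\|\mathcal I(w)-\mathcal I(w')\|=\frac{2\rho\|w-w'\|}{\|w\|\,\|w'\|}.$$

The map $\iota(x):=\mathcal I(x,\rho)$ identifies $\mathbb R^d\cup\{\infty\}$ with a sphere of radius one in $\mathbb R^{d+1}$. It is $(2/\rho)$-Lipschitz, and $\iota(\infty)=0$.

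Define $h$ on this sphere by

$$h(\iota(x)):=\begin{cases}h_0(x),&\|x\|\le r,\\ h_0(r^2x/\|x\|^2),&\|x\|\ge r,\end{cases}\qquad h(\iota(\infty)):=h_0(0).$$

This is a continuous map to $S^{q-1}$, which has dimension $d-n$.

Let $P:=\iota(\psi(\mathbb H))$, whose closure contains $0$. Points with $\|x\|\ge r$ have $\|\iota(x)\|\le2/\rho$. Together with Step 1, this puts all of $h^{-1}(\omega)$ within $8/\rho$ of $P$.

*Step 3 (compressing the fiber).* For $v\in\mathbb H$, let $\jmath(v):=\mathcal I(v+\rho\mathbf e_1)\in\mathbb R^n$. By (9) and $\rho\ge4$,

$$\frac{\rho+\|v\|}{2\kappa}\le\rho+\|\psi(v)\|\le\frac32(\rho+\|v\|),
\qquad\text{so}\qquad\frac13\le\frac{\|v+\rho\mathbf e_1\|}{\|(\psi(v),\rho)\|}\le3\kappa .$$

The inversion formula now gives

$$\frac1{9\kappa}\le\frac{\|\iota\psi(v)-\iota\psi(v')\|}{\|\jmath(v)-\jmath(v')\|}\le9\kappa^2 .$$

Hence $z(\iota\psi(v)):=\jmath(v)/(9\kappa)$ is 1-Lipschitz on $P$, with an $L$-Lipschitz inverse $\gamma$. Extend both maps to the whole spaces (Fact A.5). Since $\gamma\circ z$ is the identity on $P$, every $u\in h^{-1}(\omega)$ satisfies

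$$\|\gamma(z(u))-u\|\le(1+L)\cdot8/\rho<\delta(n,L).$$

As $\omega$ was arbitrary, all fibers of $h$ are compressible. This contradicts Theorem 4. ∎

### 5.3 Regret

> **Algorithm 2: Witness sampling.** Form a continuous forward head $A_t:\mathbb B_r\to\mathbb R^q$. If $A_t(x)=g_t$ has a solution, play one. Otherwise play a uniformly random point of a witness set from Lemma 2.

**Theorem 5.** *Under A1–A3 with $d=q+k$ and $k\ge1$, Algorithm 2 with the median forward head satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le\exp\big(O(k^2\log^2(2k\kappa))\big)\cdot\big(\sigma^2\log N+T\varepsilon^2\big).$$

*The implied constant is absolute. In particular, it does not depend on $d$ or $q$.*

*Proof.* Let $\xi_t:=\min\{\|A_t(x_t)-F_t^\star(x_t)\|,1\}$. The loss of any round is at most $(2+\kappa r)^2\le4\kappa^2r^2$.

If $A_t(x_t)=g_t$, the loss equals the squared forward error, and so is at most $4\kappa^2r^2\xi_t^2$. In a witness round, $\xi_t=1$ with conditional probability at least $1/m$. For any sequence of continuous heads, therefore,

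$$\mathbb E\,\mathrm{Reg}(T)\le4\kappa^2r^2m\ \mathbb E\sum_t\xi_t^2.$$

For the median head, $\xi_t\le6v_t+2/t$ in every round. Apply Lemmas 1 and 2. ∎

## 6 Lower Bounds

The main constructions hide every good action inside a cone.

**Lemma 3 (Hidden cone).** *Let $D\ge2$, let $w\in\mathbb R^D$ be a unit vector, and let $0<\phi_0\le\pi/6$. There is a map $\Psi_w=(\Psi_w',\Psi_w''):\mathbb R^D\to\mathbb R\times\mathbb R^{D-1}$ with*

$$\tfrac15\|x-x'\|\le\|\Psi_w(x)-\Psi_w(x')\|\le\tfrac3{\phi_0}\|x-x'\|.$$

*Both $|\Psi_w'(x)|$ and $\|\Psi_w''(x)\|$ are at most $\|x\|$. Outside the cone $\{x\ne0:\angle(x,w)<\phi_0\}$, we have $\Psi_w'(x)=\|x\|$.*

*Proof.* *Step 1 (a planar map).* On the closed upper half-plane, send the point with polar coordinates $(\varrho,\phi)$ to $\varrho\,\alpha(\phi)$, where

$$\alpha(\phi):=\begin{cases}(2\phi/\phi_0-1,\ \phi/\phi_0),&0\le\phi\le\phi_0,\\ (1,\ (\pi-\phi)/(\pi-\phi_0)),&\phi_0\le\phi\le\pi.\end{cases}$$

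The polar angle of $\alpha$ decreases strictly from $\pi$ to $0$. So this is a homeomorphism of the half-plane that preserves its boundary.

In the polar frame, its derivative has columns $\alpha$ and $d\alpha/d\phi$. On the first piece, the norm is at most $3/\phi_0$ and the absolute determinant is $1/\phi_0$. On the second, the norm is at most $3/2$ and the absolute determinant is at least $1/\pi$. All singular values therefore lie in $[1/5,\,3/\phi_0]$.

The half-plane is convex, so distances change by factors in this interval. The same holds for distances to the boundary.

*Step 2 (rotation).* Identify $w^\perp$ isometrically with $\mathbb R^{D-1}$. Write $x=u_1w+u_2\omega$, with $u_2\ge0$ and $\omega$ a unit vector in $w^\perp$. Apply the planar map to $u=(u_1,u_2)$ and keep $\omega$ fixed. The identity

$$\|x-x'\|^2=\|u-u'\|^2+u_2u_2'\,\|\omega-\omega'\|^2$$

transfers the Lipschitz bounds. The other properties can be read off from $\alpha$. ∎

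For $N\le e^{d/324}$, fix unit vectors $w_1,\dots,w_N\in\mathbb R^d$ with pairwise inner products at most $1/9$ (Fact A.7). Their cones of angle $\pi/6$ are disjoint. All instances below have no context and have target $g=0$.

**Theorem 6 (Tightness).** *Let $d=q$, $\kappa\ge30$ and $\kappa^4\le N\le e^{d/324}$, and let the noise be $\mathcal N(0,\sigma^2I)$. There is a class of $N$ admissible maps on which every algorithm has, for some $F^\star$,*

$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\min\{T,\ \kappa^2\sigma^2\log N\}.$$

Always playing $0$ costs at most $4T$. Together with Theorem 3, this determines the minimax regret in the stated range, up to an absolute constant.

*Proof.* *Step 1 (instance).* Let $\lambda:=\kappa/30$ and $\phi_0:=\pi/6$. The maps

$$F_i(x):=\big(1+5\lambda\Psi_{w_i}'(x),\ 5\Psi_{w_i}''(x)\big)$$

are admissible. Compare them with $F_0(x):=(1+5\lambda\|x\|,\,0)$, which is not in the class, and put $\ell(x):=\|F_0(x)\|^2\ge1$. Lemma 3 gives:

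- outside cone $i$, $\ \|F_i(x)\|^2\ge\ell(x)$ and $\|F_i(x)-F_0(x)\|^2\le\ell(x)/\lambda^2$;
- everywhere, $\ \|F_i(x)-F_0(x)\|^2\le5\ell(x)$.

*Step 2 (few cones can be searched).* Let $B:=\min\{T,\lambda^2\sigma^2(\log N)/16\}$. Call $\ell(x_t)$ the spending of round $t$. Let $t_\star\le T$ be the first round at which total spending reaches $B$. Let $Q_i$ be the event that spending in cone $i$ reaches $B/(2\lambda^2)$ by round $t_\star$.

Spending before round $t_\star$ is less than $B$, and $x_{t_\star}$ lies in at most one cone. So at most $2\lambda^2+1$ of these events occur on any path. Write $\mathbb P_i$ for the law under $F_i$. Some $i\ge1$ satisfies

$$\mathbb P_0(Q_i)\le3\lambda^2/N\le N^{-1/2}.$$

*Step 3 (change of measure).* Stop as soon as an action brings total spending to $B$, or spending in cone $i$ to $B/(2\lambda^2)$. Do not reveal the outcome of that action. The stopped history determines $Q_i$. By the chain rule, its laws satisfy

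$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le\frac1{2\sigma^2}\Big(\frac B{\lambda^2}+\frac{5B}{2\lambda^2}\Big)\le\frac{\log N}8 .$$

By Fact A.8,

$$\mathbb P_i(Q_i)\le\frac{(\log N)/8+\log2}{(\log N)/2}\le\frac12 .$$

Off $Q_i$, at least $B/2$ is spent outside cone $i$, and the regret under $F_i$ is at least this much. Hence $\mathbb E_i\mathrm{Reg}(T)\ge B/4$. ∎

**Theorem 7 (Exponential separations).** *In each case below there is a noiseless class of $N\ge2$ admissible maps, all attaining the target, on which every algorithm of the stated kind has $\mathbb E\,\mathrm{Reg}(T)\ge\frac16\min\{T,N\}$ for some $F^\star$.*

- *(a) $d=q$, and the algorithm plays only actions that are optimal for some model in the class.*
- *(b) $d=q$, and the algorithm observes only its losses.*
- *(c) $q=d+1$, and the algorithm is arbitrary.*
- *(d) $d=q+k$ with $k\ge1$, and the algorithm is arbitrary.*

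*In (a)–(c), $\kappa$ is an absolute constant and any $N\le e^{d/324}$ is allowed. In (d), any $\kappa\ge30$ and $N\le(\kappa/30)^k$ are allowed.*

*Proof.* In each case we give disjoint sets $D_i$ with the following property. Under model $i$, every permitted action outside $D_i$ has loss at least 1 and returns a reference feedback that does not depend on $i$.

This suffices. Run the algorithm against the reference feedback for $T_0:=\min\{T,\lfloor N/2\rfloor\}$ rounds. For uniform $i$, it avoids $D_i$ with probability at least $1/2$, and on that event the run coincides with the run under model $i$. The average regret is at least $T_0/2\ge\min\{T,N\}/6$.

In (a)–(c), rescaling actions by an absolute constant makes the lower Lipschitz constant equal to 1.

(a) Let

$$F_i(x):=x-\big(1-\tfrac34\|x-w_i\|\big)_+w_i .$$

Its lower and upper Lipschitz bounds are $1/4$ and $7/4$, and $\|F_i(0)\|=1/4$. Its unique optimal action is $w_i$. For $j\ne i$ we have $\|w_i-w_j\|\ge4/3$, so $F_i(w_j)=w_j$. Take $D_i=\{w_i\}$.

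(b) For $y=(y',y'')\in\mathbb R\times\mathbb R^{d-1}$, let $\mu(y):=\max\{|y'|,\|y''\|\}/\|y\|$. This function is homogeneous of degree zero, takes values in $[1/\sqrt2,1]$, and is 1-Lipschitz on the unit sphere. So $\Xi(y):=\mu(y)y$, with $\Xi(0)=0$, and its inverse $y/\mu(y)$ are Lipschitz with absolute constants.

Put $F_i:=\Xi(\mathbf e_1+5\Psi_{w_i})$, with $\phi_0=\pi/6$. Outside cone $i$, we have $\|F_i(x)\|=1+5\|x\|$. Take $D_i$ to be that cone.

(c) Let $\chi_i(x):=(1-2\|x-w_i\|)_+$ and

$$F_i(x):=\big(x-\chi_i(x)w_i,\ 1-\chi_i(x)\big).$$

This map is 4-Lipschitz and has the $\sqrt2$-Lipschitz left inverse $(y,s)\mapsto y+(1-s)w_i$. It vanishes at $w_i$. It equals $(x,1)$ outside the open ball $D_i$ of radius $1/2$ about $w_i$.

(d) Let $\phi_0:=15/\kappa$. A maximal $2\phi_0$-separated subset of the unit ball of $\mathbb R^k$ has at least $(\kappa/30)^k$ points. Lifting it to a hemisphere gives directions $w\in S^k$ with disjoint cones.

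For $x=(u,u')\in\mathbb R^{k+1}\times\mathbb R^{q-1}$, put

$$F_w(x):=\big(1+5\Psi_w'(u),\ u'\big),\qquad Z(x):=5\Psi_w''(u).$$

These maps are admissible by Lemma 3. When $u$ is outside the cone of $w$, the outcome is $(1+5\|u\|,u')$. ∎

Part (a) covers optimism over confidence subsets of $\mathcal F$, Thompson sampling, and certainty equivalence with an estimate in $\mathcal F$. Part (b) covers every method that combines a reward model with a bonus computed from past actions and rewards. Examples are NeuralUCB (Zhou et al., 2020) and reward models with self-reconstruction bonuses. On both classes, Algorithm 1 has expected regret $O(d)$ at every horizon.

## 7 Implementation

The results above are statistical, and we do not claim that the median heads or the witness sets can be computed efficiently. For smooth heads, however, the action in Algorithm 1 can be found without global optimization.

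**Proposition 1.** *Let $A:\mathbb R^d\to\mathbb R^d$ have a $\beta$-Lipschitz Jacobian, with $\beta\ge1$ and $\|A(0)\|\le1$. Let $C$ be 1-Lipschitz, $g\in\mathbb B_1$ and $\epsilon\in(0,1)$. Then $O(\beta\log(2/\epsilon))$ damped Newton steps find $x$ with*

$$\|A(x)-g\|\le24\beta R(x)+\epsilon .$$

*Proof.* Start at $x=0$ and write $\Delta:=\|A(x)-g\|\le2$. While $\sigma_{\min}(DA(x))\ge1/2$, move by

$$-\frac1{8\beta}\,DA(x)^{-1}(A(x)-g).$$

The step has length at most $\Delta/(4\beta)$. By Taylor's theorem, the new distance is at most

$$\Big(1-\frac1{8\beta}\Big)\Delta+\frac{\Delta^2}{32\beta}\le\Big(1-\frac1{16\beta}\Big)\Delta .$$

Stop if $\Delta\le\epsilon$.

Otherwise the procedure finds a unit vector $w$ with $\|DA(x)w\|<1/2$. Put $\eta:=1/(2\beta)$ and $x_\pm:=x\pm\eta w$. Then $\|A(x_\pm)-A(x)\|\le3\eta/4$, so

$$2\eta\le R(x_+)+R(x_-)+3\eta/2 .$$

One of the two points has residual at least $1/(8\beta)$. Both have $\|A(x_\pm)-g\|\le3$. Return that point. ∎

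With this selection rule and $\epsilon=T^{-1/2}$, the proof of Theorem 2 gives

$$\mathrm{Reg}(T)\le3\mathcal E_A+3(24\beta)^2(\mathcal E_A+\mathcal E_C)+3 .$$

Only the heads need to be smooth.

## 8 Discussion

**What the residual certifies.** A large residual exposes an error in one of the heads, and online learning pays for that error. Uniformly small residuals guarantee that the forward head has a plan for the target. Playing that plan either succeeds or exposes a forward error. The learner never has to rule out the many individually unlikely models on which optimism spends its time.

**Scope.** The guarantees use continuous actions, a known target, and $d\ge q$. They do not improve the bounds of [RT] for finite candidate sets. Theorem 7(c) shows that a margin into a larger outcome space does not by itself make the nonlinear problem tractable. We also do not claim that an inverse head is the only route to these rates, since Algorithm 2 uses none.

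**Open problems.** (1) The exponent in the price of redundancy is at least linear and at most quadratic in $k$, up to logarithms; we have not closed this gap. (2) The complexity of finding a nonnegative score for ReLU heads is open. (3) Underactuated control over several steps is not covered.

## Reproducibility Statement

The paper contains no experiments. Appendix A states the imported results and proves the remaining auxiliary facts. Appendix B lists the main constants.

## A Auxiliary Facts

**Fact A.1 (Degree; Deimling, 1985, Chapter 1).** A continuous map $\mathbb B_r\subset\mathbb R^d\to\mathbb R^d$ with no boundary zero has an integer degree. The degree is invariant under homotopies without boundary zeros. Nonzero degree implies that a zero exists, and an odd map has odd degree (Borsuk).

A continuous injection $\mathbb R^d\to\mathbb R^d$ has open image. A bi-Lipschitz one also has closed image, and so is onto.

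**Fact A.2 (Čech cohomology; Bredon, 1997).** Čech cohomology of compact metric spaces is homotopy invariant and agrees with cellular cohomology on finite complexes. For a compact Euclidean set, it is the direct limit of the cohomology of a basis of compact neighborhoods. For compact $K\subset\mathbb R^n$ with $n\ge1$, Alexander duality gives $H^j(K)=0$ for $j\ge n$.

**Fact A.3 (Morse theory; Milnor, 1963, §3).** A compact regular sublevel set of a Morse function is homotopy equivalent to a finite CW complex with one $j$-cell for each critical point of index $j$ in that set.

**Fact A.4 (Leray spectral sequence; Bredon, 1997, Chapters II and IV).** Let $\pi:E\to Y$ be a continuous map of compact metric spaces. There are sheaves $\mathcal H^j$ on $Y$, with stalks $H^j(\pi^{-1}(y))$, and a spectral sequence with second page $H^p(Y;\mathcal H^j)$. Its limit terms with $p+j=d$ are the graded pieces, indexed by $p$, of a finite decreasing filtration of $H^d(E)$.

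All of this is natural for maps over $Y$. Moreover, $H^p(Y;\mathcal S)=0$ for every sheaf $\mathcal S$ when $p$ exceeds the covering dimension of $Y$.

**Fact A.5 (Kirszbraun, 1934).** A Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to the whole space with the same constant.

**Fact A.6 (Smoothed median; cf. Minsker, 2015).** *For $\tau>0$, the point $\mathrm{med}_\tau(u)$ is unique, lies in the convex hull of the support, and depends continuously on the atoms. If $\|u-u_0\|\le\varrho$ with probability at least $3/4$, then $\|\mathrm{med}_\tau(u)-u_0\|\le3\varrho+2\tau$.*

*Proof.* The objective is strictly convex, coercive and jointly continuous, and projection onto the hull does not increase it. This gives the first three claims.

Let $a$ be the median, and assume $D:=\|a-u_0\|\ge\varrho$. Optimality gives $\mathbb E[\|a-u\|-\|u_0-u\|]\le\tau$. The integrand is at least $D-2\varrho$ on the stated event and at least $-D$ elsewhere. Hence $\frac34(D-2\varrho)-\frac14D\le\tau$. ∎

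**Fact A.7 (Spread directions).** *If $N\le e^{d/324}$, there are $N$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/9$.*

*Proof.* Draw them independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair fails with probability at most $e^{-d/162}$. Take a union bound. ∎

**Fact A.8 (Change of measure).** *For every event $E$, $\ \mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.*

*Proof.* Apply data processing to the indicator of $E$, and bound the binary entropy by $\log2$. ∎

## B Constants and Conditions

| Object | Role | Where |
|---|---|---|
| $\kappa$ | condition number; bonus multiplier $b=3\kappa$ | A2, Algorithm 1 |
| $N,\varepsilon$ | size and accuracy of the model cover | §2.2, Lemma 1 |
| (H) | continuity and range conditions on the heads | Theorems 1–3 |
| $\mathcal E_A,\mathcal E_C$ | online losses of the heads | Theorem 2 |
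| $k=d-q$ | number of redundant action coordinates | §5, Theorem 7(d) |
| $J,\ \delta(n,L)$ | cohomological dimension bound; compression threshold | Theorem 4 |
| $r,m$ | action radius and witness-set size | Lemma 2, Theorem 5 |
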